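# A SHORT PROOF OF THE MEAN SQUARED ERROR EXPANSION FOR CONDITIONAL DENSITY ESTIMATION WITH TRANSFORMED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof, in corrected form, of Moriyama and Maesono (2020)'s expansion of the mean squared error of a rank-based conditional density estimator. We work under their assumptions: densities with three derivatives at the point of interest, a symmetric compactly supported $C^3$ kernel, and $h\to0$, $nh\to\infty$. One elementary lemma covers both the estimator and its smoothed version. For the rank-based estimator, examples show that the published bias coefficient is incorrect and that the published remainder needs two qualifications. Neither qualification matters at the optimal bandwidth order $n^{-1/6}$.

*Key Words and Phrases:* conditional density, exchangeability, kernel estimator, mean squared error, rank transformation.

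&nbsp;

Consider an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from a continuous density $f$ on $\mathbb R^2$. Write $g$ and $G$ for the density and distribution function of $X_1$, and fix $(x_0,y_0)$ with $g(x_0)>0$. The quantity to be estimated is

$$\theta:=f_{Y|x_0}(y_0)=\frac{f(x_0,y_0)}{g(x_0)}.$$

The kernel $K$ is a symmetric probability density with distribution function $W$, and $A_{i,j}:=\int K^i(u)u^j\,\mathrm du$. The bandwidth satisfies $h\to0$ and $nh\to\infty$.

Rosenblatt (1969) estimated $\theta$ by a ratio of kernel estimators. In regression, Yang (1981) avoided the random denominator by transforming the covariate with its empirical distribution function $G_n$. Stute (1984) proved asymptotic normality of that estimator, and Carroll and Härdle (1989) discussed its mean squared error. Ćwik and Mielniczuk (1989) used the same transformation for density ratios. Faugeras (2009) transformed both coordinates to estimate a conditional density.

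Moriyama and Maesono (2020) introduced the estimator

$$\widehat f^{\star}_{Y|x_0}(y_0):=\frac1{nh^2}\sum_{i=1}^nK\left(\frac{Y_i-y_0}{h}\right)K\left(\frac{G_n(X_i)-G_n(x_0)}{h}\right)$$

and its smoothed version $\widehat f^{\diamond}_{Y|x_0}(y_0)$, in which $G_n$ is replaced by $\widehat G(x):=n^{-1}\sum_lW((x-X_l)/h)$. They obtain the asymptotic mean squared error ($AMSE$) by expanding the estimator into four random terms and estimating their moments and covariances. The second term alone requires a case analysis of a quadruple sum, and the work is repeated for the smoothed version. We know of no other proof of these expansions.

We do not decompose the estimator. By exchangeability, its first two moments involve at most two summands. Given the two corresponding observations, the arguments of the kernel are sums of independent bounded variables, and replacing them by their population values costs $O(1/(nh))$. The theorem allows exactly this error, so no cancellation has to be found.

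The ingredients are classical. The reduction to two summands is usual for nearest neighbor statistics; see, for example, Berrett and Samworth (2023). Our lemma combines the second-order estimate familiar from Bernstein polynomials (Lorentz (1953)) with the exponential bound of Chernoff (1952). The computation of the leading term with $G$ in place of $G_n$ follows Moriyama and Maesono (2020).

For $(u,v)$ near the origin, put

$$\psi(u):=G^{-1}(G(x_0)+u),\qquad q(u,v):=\frac{f(\psi(u),y_0+v)}{g(\psi(u))}.$$

Then $q(0,0)=\theta$. Let $B$ be the Laplacian of $q$ at the origin. Since $\psi'=1/g(\psi)$, the chain rule gives

$$B=\frac{f^{(0,2)}}{g}-\theta\,\frac{gg''-3(g')^2}{g^4}-\frac{3g'f^{(1,0)}-gf^{(2,0)}}{g^4}.\tag{1}$$

Here $f^{(i,j)}=\partial_x^i\partial_y^jf$, and all functions are evaluated at $(x_0,y_0)$ or $x_0$.

**Theorem 1** *Suppose that* (i) *$f$ is three times differentiable at $(x_0,y_0)$ and $g$ is three times differentiable at $x_0$, and* (ii) *$K\in C^3(\mathbb R)$ vanishes outside some interval $[-d,d]$. Then, as $h\to0$ and $nh\to\infty$,*

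$$E\left[\widehat f^{\star}_{Y|x_0}(y_0)-\theta\right]^2=\frac{h^4A_{1,2}^2}{4}B^2+\frac{A_{2,0}^2\,\theta}{nh^2}\left\{1+O\left(\frac1{(nh)^3}\right)\right\}+R_n+O\left(\frac1{nh}\right),$$

*where $R_n=o(h^5)$. If $f$ and $g$ are four times differentiable at these points, then $R_n=O(h^6)$.*

**Proof:** *Given in the appendix.*

**Theorem 2** *Under the same conditions, and with the same bounds on $R_n$,*

$$\begin{aligned}E\left[\widehat f^{\diamond}_{Y|x_0}(y_0)-\theta\right]^2={}&\frac{h^4A_{1,2}^2}{4}\left(B-\theta\frac{g''(x_0)}{g(x_0)}\right)^2\\&+\frac{A_{2,0}^2\,\theta}{nh^2}\left\{1+O\left(\frac1{nh}\right)\right\}+R_n+O\left(\frac1{nh}\right).\end{aligned}$$

**Proof:** *Given in the appendix.*

These results correspond to Theorems 1 and 2 of Moriyama and Maesono (2020), whose regression results we do not consider. Their remainder is $O(h^6)+O(1/(nh))$, and ours reduces to it in the following circumstances.

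- The factors in braces may be deleted when $nh^2$ is bounded away from zero, and hence under the usual consistency condition $nh^2\to\infty$. In Theorem 1 it suffices that $n^3h^4$ be bounded away from zero.
- The term $R_n$ is absorbed when $nh^6$ is bounded or the fourth derivatives exist.

In particular, for $h\asymp n^{-1/6}$ the published remainder holds with no further assumption.

The remarks below show that all three changes to the published Theorem 1 are forced. Two of them use the following more precise formula, which the appendix proves under (i) and (ii):

$$E\left[\widehat f^{\star}_{Y|x_0}(y_0)-\theta\right]^2=(m-\theta)^2+\frac{A_{2,0}\,\theta}{nh^2}\,\alpha(nh)+O\left(\frac1{nh}\right),\tag{2}$$

where

$$m:=\iint K(s)K(t)q(hs,ht)\,\mathrm ds\,\mathrm dt,\qquad \alpha(k):=\frac1k\sum_{j\in\mathbb Z}K^2\left(\frac jk\right).$$

**Remark 1** The published coefficient differs from (1) in two places: its first term is not divided by $g$, and its last term has the opposite sign. Take independent $X\sim N(0,\sigma^2)$ and $Y\sim N(0,1)$, with $x_0=y_0=0$ and $h=n^{-1/6}$. Neither $\theta$ nor the law of $\widehat f^\star_{Y|x_0}(y_0)$ depends on $\sigma$. The published coefficient, however, equals $2\sqrt{2\pi}-1/(2\pi\sigma)$, so it cannot be correct. Formula (1) gives $B=-1/\sqrt{2\pi}$.

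The additional bias term published for the smoothed estimator is $2fg''/g'$, which is undefined in this example. Theorem 2 replaces it by $-fg''/g^2$.

**Remark 2** Three derivatives do not give the published remainder for all bandwidths. Let $X$ be normal and independent of $Y$. Let $Y$ have a positive continuous density equal to $c(1+y^2+|y|^{7/2})$ near $y_0=0$. Then (i) holds, and for small $h$,

$$m-\theta=cA_{1,2}h^2+ch^{7/2}\int|t|^{7/2}K(t)\,\mathrm dt.$$

Thus (2) contains a positive multiple of $h^{11/2}$. For $h=n^{-1/7}$ this is not $O(h^6)+O(1/(nh))$.

**Remark 3** The factor in braces in Theorem 1 cannot be deleted if we know only that $nh\to\infty$. Let $\theta>0$ and $K(t)=c(1-t^2)_+^4$. At a positive integer $k$, the terms $j=\pm k$ of $\alpha$ are equal and not smooth, while all other terms are smooth. Hence $\alpha$ is not constant near any positive integer, and there are real $k_l\to\infty$ with $\alpha(k_l)\neq A_{2,0}$.

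Choose increasing sample sizes $n_l$ so large that $h_l:=k_l/n_l$ satisfies $h_l\le1/k_l$ and $h_l=o(|\alpha(k_l)-A_{2,0}|)$. Along this sequence $h^4=O(1/(nh))$. By (2), the mean squared error differs from $A_{2,0}^2\theta/(nh^2)$ by a quantity that is not $O(1/(nh))$.

## Appendix: Proofs of Theorems

Put $k:=nh$. We take $n$ large, in particular $n\ge4$ and $k\ge32$, and write $C$ for constants independent of $n$. The symbols $E_r$, $V_r$ and $P_r$ denote expectation, variance and probability given the first $r$ pairs $(X_i,Y_i)$.

**Lemma** *Let $\Lambda$ be a distribution function, possibly depending on $n$. Put*

$$\xi_{il}:=\Lambda(X_i-X_l)-\Lambda(x_0-X_l),\qquad S_i:=\frac1k\sum_{l=1}^n\xi_{il},\qquad s_i:=\frac1hE[\xi_{il}\mid X_i]\quad(l\ne i).$$

*Let $r\in\{1,2\}$, and let $\Phi\in C^2(\mathbb R^r)$ be a fixed function vanishing outside $[-d,d]^r$. Then*

$$\left|E_r\Phi(S_1,\dots,S_r)-\Phi(s_1,\dots,s_r)\right|\le\frac Ck\prod_{i\le r}e^{-|s_i|}.$$

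**Proof:** Fix $i\le r$. The variables $\xi_{i1},\dots,\xi_{in}$ have a common sign and modulus at most one. Those with $l>r$ are conditionally i.i.d. with mean $hs_i$. Hence

$$|E_rS_i-s_i|\le\frac2k,\qquad V_r[S_i]\le\frac{nh|s_i|}{k^2}=\frac{|s_i|}k.$$

Let $\tau:=\max_{i\le r}|s_i|$. If $\tau\le8d$, Taylor's formula with second-order remainder bounds the error by

$$C\sum_{i\le r}\left\{|E_rS_i-s_i|+E_r(S_i-s_i)^2\right\}\le \frac Ck.$$

This suffices, because $\prod_{i\le r} e^{-|s_i|}\ge e^{-16d}$.

If $\tau>8d$, then $\Phi(s_1,\dots,s_r)=0$. Choose $i$ with $|s_i|=\tau$ and put $\Sigma:=\sum_{l>r}|\xi_{il}|\le k|S_i|$. Then $\Phi(S_1,\dots,S_r)=0$ unless $\Sigma\le dk$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

$$P_r(\Sigma\le dk)\le e^{dk}E_re^{-\Sigma}\le e^{dk}\left(1-\frac{h\tau}2\right)^{n-r}\le e^{dk-k\tau/4}\le e^{-k\tau/8}\le e^{-dk/2}e^{-2\tau}.$$

As $\Phi$ is bounded, the lemma follows. □

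### Proof of Theorem 1

Take $\Lambda(x)=I(x\ge0)$, so that

$$S_i=\frac{G_n(X_i)-G_n(x_0)}h,\qquad s_i=\frac{G(X_i)-G(x_0)}h.$$

With $Z_i:=h^{-1}K((Y_i-y_0)/h)\ge0$, the estimator is $T:=k^{-1}\sum_iZ_iK(S_i)$.

*Step 1: one observation.* By (i), $q$ is three times differentiable at the origin. Choose $\delta\in(0,1)$ such that $q$ is Lipschitz on $[-\delta,\delta]^2$ and $g$ is continuous and positive near $[\psi(-\delta),\psi(\delta)]$. The variable $hs_1$ is uniform on an interval of length one containing $[-\delta,\delta]$. When $|hs_1|\le\delta$,

$$E[Z_1^p\mid X_1]=h^{1-p}\int K^p(t)\,q(hs_1,ht)\,\mathrm dt\qquad(p=1,2).\tag{3}$$

In particular, $h^{-1}E[Z_1K(s_1)]=m$. Expand $q$ to third order in the definition of $m$. The symmetry of $K$ removes every monomial with an odd exponent, so

$$m=\theta+\tfrac12h^2A_{1,2}B+o(h^3).\tag{4}$$

With four derivatives, the error in (4) is $O(h^4)$.

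We also have

$$E[Z_1\mid X_1]+\left|E[Z_1^2\mid X_1]-\frac{A_{2,0}\theta}h\right|\le C(1+s_1^2).\tag{5}$$

For $|hs_1|\le\delta$ this follows from (3) and the Lipschitz property. For $|hs_1|>\delta$ it follows from $Z_1\le C/h$ and $1/h<|s_1|/\delta$. Finally, the density of $s_1$ is at most $h$, so

$$E\left[(1+s_1^2)e^{-|s_1|}\right]=O(h).\tag{6}$$

*Step 2: the moments of $T$.* By exchangeability,

$$E[T]=\frac1hE[Z_1K(S_1)],\qquad E[T^2]=\frac{n-1}{nh^2}E[Z_1Z_2K(S_1)K(S_2)]+\frac1{nh^2}E[Z_1^2K^2(S_1)].$$

Apply the lemma to $\Phi(u)=K(u)$ and $\Phi(u,v)=K(u)K(v)$, multiply by $Z_1$ and $Z_1Z_2$ respectively, and take expectations. The pairs $(Z_i,s_i)$ are independent, and $E[Z_1e^{-|s_1|}]=O(h)$ by (5) and (6). Therefore

$$h^{-r}E\left[\prod_{i\le r}Z_iK(S_i)\right]=m^r+O(1/k)\qquad(r=1,2).$$

The lemma with $\Phi=K^2$ gives $E_1K^2(S_1)\le Ce^{-|s_1|}$. This conditional expectation depends on $X_1$ only, so (5) and (6) yield

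$$E[Z_1^2K^2(S_1)]=A_{2,0}\theta\,a+O(h),\qquad a:=h^{-1}E[K^2(S_1)].$$

Substituting into $E[T^2]-2\theta E[T]+\theta^2$, and using $m^2/n=O(1/k)$, we obtain

$$E[T-\theta]^2=(m-\theta)^2+\frac{A_{2,0}\theta}{nh^2}\,a+O(1/k).\tag{7}$$

*Step 3: the constant $a$.* The lemma gives $a=A_{2,0}+O(1/k)$. With (4) and (7), this finishes the proof when $nh^2$ is bounded away from zero.

To cover all bandwidths, write $a=E[k^{-1}\sum_iK^2(S_i)]$. Almost surely, the numbers $kS_i$ are the integers $1-N,\dots,n-N$ in some order, where $N:=nG_n(x_0)$. Thus $k^{-1}\sum_iK^2(S_i)$ lies between $0$ and $\alpha(k)=O(1)$, and it equals $\alpha(k)$ if $dk+1\le N\le n-dk$. Since $0<G(x_0)<1$ and $k=o(n)$, Chebyshev's inequality shows that this event has probability $1-O(1/n)$. Hence $a=\alpha(k)+O(1/n)$, and (7) becomes (2).

The Poisson summation formula, valid for compactly supported $C^2$ functions, gives

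$$\alpha(k)=\sum_{l\in\mathbb Z}\int K^2(t)e^{-2\pi \mathrm i klt}\,\mathrm dt=A_{2,0}+O(k^{-3}),$$

where the terms with $l\ne0$ are integrated by parts three times. Inserting this and (4) into (2) proves Theorem 1. □

### Proof of Theorem 2

Keep the notation above, and write $S_i^\diamond$ and $s_i^\diamond$ for the variables of the lemma when $\Lambda(x)=W(x/h)$. The estimator is $k^{-1}\sum_iZ_iK(S_i^\diamond)$, and $s_i^\diamond=H(X_i)/h$, where

$$H(x):=\int K(t)\{G(x-ht)-G(x_0-ht)\}\,\mathrm dt.$$

The function $H$ is nondecreasing and vanishes at $x_0$. For small $h$, we have $H'\ge g/2$ on $[\psi(-\delta),\psi(\delta)]$. Since $|hs_1|\le1$, it follows that

$$|s_1^\diamond|\ge\frac{\min(|hs_1|,\delta)}{2h}\ge\frac\delta2|s_1|.\tag{8}$$

Thus (6) remains true with $e^{-|s_1^\diamond|}$ in place of $e^{-|s_1|}$. Step 2 then gives (7) for the smoothed estimator, with $m$ and $a$ replaced by

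$$m^\diamond:=h^{-1}E[Z_1K(s_1^\diamond)],\qquad a^\diamond:=h^{-1}E[K^2(S_1^\diamond)]=h^{-1}E[K^2(s_1^\diamond)]+O(1/k).$$

The last equality is again the lemma. By (8), $K(s_1^\diamond)$ vanishes unless $|s_1|\le2d/\delta$, so it remains to expand $s_1^\diamond$ on this range.

Uniformly for $x-x_0=O(h)$,

$$H(x)=G(x)-G(x_0)+\tfrac12h^2A_{1,2}\{g'(x)-g'(x_0)\}+o(h^4).$$

Indeed, this relation is linear in $G$ and exact for polynomials of degree at most four. The remainder of the fourth-order Taylor expansion of $G$ at $x_0$ is $o(h^4)$, and its second derivative is $o(h^2)$.

Expanding $g'(\psi(u))$ to second order at $u=0$, we obtain, uniformly for $|s_1|\le2d/\delta$,

$$s_1^\diamond=s_1+\lambda h^2s_1+\lambda'h^3s_1^2+o(h^3),\qquad\lambda:=\frac{A_{1,2}\,g''(x_0)}{2g(x_0)},$$

where $\lambda'$ is a constant. Hence $a^\diamond=A_{2,0}+O(h^2)+O(1/k)$, and by (3),

$$\begin{aligned}m^\diamond-m&=\iint(\lambda h^2s+\lambda'h^3s^2)K'(s)K(t)\,q(hs,ht)\,\mathrm ds\,\mathrm dt+o(h^3)\\&=-\lambda\theta h^2+o(h^3).\end{aligned}$$

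Here we used $\int sK'(s)\,\mathrm ds=-1$ and $\int s^2K'(s)\,\mathrm ds=\int tK(t)\,\mathrm dt=0$. With four derivatives, the error in the expansion of $H$ is $O(h^5)$, so each $o(h^3)$ becomes $O(h^4)$. Combining these expansions with (4) and (7) proves Theorem 2. □
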